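# How Deep Must a Subtraction-Free Transformer Be to Execute Inside-Outside?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) execute the Inside-Outside algorithm, for $N$ non-terminals and $L$ words, with a transformer of width $O(NL)$ and depth $2L-1$. Their layers are low-degree polynomial maps without cancellation, and the lexicon enters only through the token embeddings. We call such models *positive* and ask: (a) How many of the layers can be removed? (b) How much arithmetic does a shallow computation need?

We show that, up to logarithmic factors, an exact positive model of width $d$ needs $\min\{L,\,L(N^2/d)^{1/3}\}$ layers for the worst grammar, whatever its number of heads. General positive layers attain this bound at every width from the original one upward. When $N\ge L$, the original construction has optimal depth, up to a constant, among positive models of its width. We also give one fixed grammar for which subtraction-free circuits of depth $D$ need $\tilde\Omega(L^3+L^5/D^3+L^6/D^{10})$ gates. This is tight for $D\ge L^{1/3}$ and for polylogarithmic $D$, where it shows that the exponent 6 of classical parallel parsing is optimal without subtraction.

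## 1 Introduction

Probes recover much of a sentence's parse from the embeddings of a masked language model. Zhao et al. (2023) proposed an explanation: on text from a probabilistic context-free grammar (PCFG), the Inside-Outside algorithm is the optimal masked-word predictor, and a transformer can execute it. They brought the width and head count of their construction close to those of BERT by approximating the grammar. The depth stayed near $2L$, and they left its reduction open.

It is natural to expect a large reduction. Parsing has parallel algorithms of polylogarithmic depth (Brent and Goldschlager, 1984; Rytter, 1985), and transformers recognize context-free languages in $O(\log L)$ layers (Jerad et al., 2026). The obvious obstacle, the degree of the sentence probability, forces only $\Omega(\log L)$ polynomial layers.

> *(Qs 1): Can a construction of this kind be made shallow without being made much wider?*

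Those parallel algorithms use $L^6$ processors or padding tokens, whereas the sequential algorithm does $L^3$ work.

> *(Qs 2): Is the extra work unavoidable for computations that only add and multiply probabilities?*

### 1.1 This paper

We answer Qs 1 for *positive models* (Section 2.3), a class that contains both exact constructions of Zhao et al. It places no limit on heads or feed-forward size, and it does not assume that hidden coordinates correspond to spans. For the worst grammar with $\Theta(N)$ non-terminals, Section 3 gives the following picture.

| Constraint on an exact positive model | Optimum |
|---|---|
| Original width $\Theta(NL)$, with $N\ge L$ | depth $\Theta(L)$ |
| Original width $\Theta(NL)$, with $N\le L$ | depth $\tilde\Theta((NL^2)^{1/3})$ |
| Polylogarithmic depth | width $\tilde\Theta(N^2L^3)$ |

The first row is attained by the transformer of Zhao et al. The other two are attained by general positive layers, which we do not implement as attention. The lower bounds hold even if the model outputs only the sentence probability, or only one of the outside scores used for a masked word.

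Section 4 answers Qs 2. For one fixed grammar, subtraction-free circuits need $\tilde\Omega(L^6)$ gates at polylogarithmic depth, and need depth $\tilde\Omega(L^{2/3})$ if their work is cubic. Both bounds are tight.

The lower bounds are our contribution. The upper bounds adapt known blocking techniques and serve to show tightness.

## 2 Preliminaries

Logarithms are base 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log L$.

### 2.1 Attention

A model of width $d$ holds a state $\mathbf E^{(\ell)}\in\mathbb R^{L\times d}$ after layer $\ell$, with one row $\mathbf e_i$ per position. A ReLU attention head with positional terms $b_{ij}$ outputs, at position $i$,

$$\sum_j \mathrm{ReLU}\big(\langle \mathbf K\mathbf e_j,\mathbf Q\mathbf e_i\rangle+b_{ij}\big)\,\mathbf V\mathbf e_j. \tag{1}$$

### 2.2 PCFG and parsing

The non-terminals of a PCFG are in-terminals, with rules $A\to BC$, and pre-terminals, with rules $A\to w$. The probabilities of the latter rules form the *lexicon*. For a sentence $w_1\dots w_L$ and a pre-terminal $A$, put $\alpha(A,i,i)=x_{i,A}=\Pr[A\to w_i]$. The inside probabilities of longer spans are

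$$\alpha(A,i,j)=\sum_{B,C}\sum_{k=i}^{j-1}\Pr[A\to BC]\,\alpha(B,i,k)\,\alpha(C,k+1,j).$$

With the binary rules fixed, the sentence probability $F_L(x)=\alpha(\mathrm{Root},1,L)$ is a homogeneous polynomial in $x$. The optimal prediction for a single masked position $i$ is read from the outside scores $\beta(A,i,i)=\partial F_L/\partial x_{i,A}$.

If the sentence has $L$ distinct words and the vocabulary has at least one more, varying the lexicon moves $x$ over an open set.

### 2.3 Positive models

We absorb the token embedding into the first layer and write $\mathbf E^{(0)}=x$.

**Definition 2.1.** A model with $D$ layers is a *$\kappa$-positive model computing $F$* if the following hold on some neighborhood of some input $x^\circ$.

1. A fixed coordinate of $\mathbf E^{(D)}(x)$ equals $F(x)$.
2. For each $\ell\ge1$, every coordinate of $\mathbf E^{(\ell)}(x)-\mathbf E^{(\ell)}(x^\circ)$ is a polynomial of degree at most $\kappa$, with nonnegative coefficients, in the coordinates of $\mathbf E^{(\ell-1)}(x)-\mathbf E^{(\ell-1)}(x^\circ)$ and $x-x^\circ$.

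The first condition says that the model stays exact when the lexicon, and with it the embedding table, is slightly perturbed.

The constructions in Theorems 3.1 and 3.2 of Zhao et al. are 2-positive, because each layer copies stored probabilities or applies one step of the inside or outside recursion.

More generally, consider any network built from heads (1), residual connections and ReLU feed-forward modules. Suppose that all weights applied to $x$-dependent quantities are nonnegative, as are the queries, keys and values. Biases and the terms $b_{ij}$ may have either sign. Inside any open set we can shrink the domain, one ReLU at a time, until every ReLU is the identity or zero throughout. Moreover,

$$(a+\Delta a)(b+\Delta b)-ab=a\,\Delta b+b\,\Delta a+\Delta a\,\Delta b$$

has nonnegative coefficients when $a,b\ge0$. So condition 2 holds with $\kappa=3$.

A *subtraction-free circuit* has fan-in-two gates $+$ and $\times$, applied to variables and nonnegative constants.

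## 3 Trading Depth for Width

### 3.1 Shallow positive models must be wide

For each power of two $N\ge2$, Appendix A.2 defines a PCFG $\mathcal G_N$ with $\Theta(N)$ non-terminals. Its binary rules do not depend on $L$.

**Theorem 3.1 (Depth versus width).** There are absolute constants $c>0$ and $m_0$ with the following property. Let $L\ge2$, let $\lambda=\lceil\log L/\log N\rceil$, and let $m\ge m_0$ be an integer. For every $\kappa$-positive model of depth $D\ge1$ and width $d$ computing $F_L$ for $\mathcal G_N$,

$$D\le \frac{cL}{\kappa\lambda\, m\log^2 m}\qquad\Longrightarrow\qquad d\ge \frac{cN^2m^3}{\lambda^3\log^6 m}.$$

The same holds for computing the outside score $\beta(\circ,1,1)$ of one fixed pre-terminal $\circ$.

Roughly, saving a factor $m$ in depth costs width $N^2m^3$.

*Proof sketch.* The complete proof is in Appendix A. We cut the sentence into $\Theta(T)$ blocks of $m$ slots each, where $T\approx L/m$. A derivation picks one slot and one of $N$ labels in each block. The grammar checks these choices along the edges of a ladder, whose two rails run inward from the two ends of the sentence. The rails can be aligned at any of $T$ offsets.

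The sequential algorithm cuts the ladder in one place, so it remembers one label and two slots. A computation of depth much smaller than $T$ must form about $T$ partial results that touch neither end of the ladder. Each of these cuts the ladder twice. Since nothing cancels, it serves only about a $1/(N^2m^4)$ fraction of the derivations, and it does so at only a few offsets. About $T^2N^2m^4$ numbers must therefore be stored, and the model stores $DLd$ in all. ∎

**Corollary 3.2.** Fix $\kappa$. A $\kappa$-positive model of width $d$ computing $F_L$ for $\mathcal G_N$ has depth

$$\tilde\Omega\big(\min\{L,\;L(N^2/d)^{1/3}\}\big).$$

If $N\ge L$ and $d=O(NL)$, it has depth $\Omega(L)$.

### 3.2 The trade-off is tight

**Proposition 3.3.** For every PCFG with $N$ non-terminals and every integer $1\le s\le L$, a 2-positive model of width $O(NL+N^2s^3)$ and depth $O((L/s)\log L+\log^2L)$ computes all inside probabilities.

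The model handles $s$ span lengths at a time, by repeated squaring. Together with the original construction, it matches Corollary 3.2 for all widths from a constant multiple of $NL$ up to $N^2L^3$, where the depth becomes polylogarithmic.

## 4 Trading Depth for Work

Theorem 3.1 counts stored numbers. The same ladders also let us count arithmetic operations.

**Theorem 4.1 (Depth versus work).** Every subtraction-free circuit of depth $D$ computing $F_L$ for the fixed grammar $\mathcal G_2$ has

$$\tilde\Omega\big(L^3+L^5/D^3+L^6/D^{10}\big)$$

gates.

*Proof sketch.* Advancing one cut along the ladder requires remembering three slots at once. Extending a piece that is cut at both ends requires five, and such extensions are forced when $D\ll T$. When $D\ll\sqrt T$, two such pieces must be joined, which requires six. The complete proof is in Appendix B. ∎

**Proposition 4.2.** For every fixed PCFG and $1\le D\le L$, the polynomial $F_L$ has a subtraction-free circuit of depth $\tilde O(D)$ with $\tilde O(L^3+L^5/D^3+L^6/D^6)$ gates.

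The two bounds meet for every $D\ge L^{1/3}$ and for polylogarithmic $D$. Mikhelson and Okhotin (2023) compute string weights in depth $O(\log^2L)$ with $O(L^6)$ gates, and reduce this to $O(L^{5.38})$ by fast matrix multiplication. Theorem 4.1 shows that no subtraction-free circuit for $F_L$ can lower the exponent at that depth.

## 5 Related Works

**Transformers and grammars.** Jerad et al. (2026) obtain logarithmic depth for recognition using padding, and note that constant depth is impossible if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Nandakumar et al. (2026) treat grammars of bounded depth. Our bounds are polynomial and need no complexity assumption, but they apply only to positive models.

**Parallel parsing.** Repeated squaring over spans with a gap goes back to Brent and Goldschlager (1984) and Rytter (1985). Huang et al. (1992) and Galil and Park (1994) obtain sublinear time with less work for the same kind of recurrence. Propositions 3.3 and 4.2 follow this line.

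**Monotone lower bounds.** The closest earlier result we know is the size–depth trade-off of Snir (1991) for multiplying a vector by a chain of matrices. That phenomenon is the source of our factor $N^2$. Exchanging subtrees of a monomial's computation is the method of Jerrum and Snir (1982). Komarath et al. (2023) relate it to treewidth, and Bhargav et al. (2025) to tree decompositions of bounded depth. Those two works have a variable for every pair of values on an edge, whereas a fixed grammar offers only $O(L)$ variables. We therefore use matrices without large all-ones submatrices, as in Nechiporuk (1969), and let the grammar check them through written addresses, in the spirit of Abboud et al. (2015).

## 6 Conclusion

For worst-case grammars with at least as many non-terminals as the sentence has words, no exact positive model of the same width improves the depth of Zhao et al. by more than a constant factor. For smaller grammars the depth at that width is still polynomial in $L$. A narrow, shallow model that handles every PCFG must therefore approximate, depend on its particular lexicon, or use operations outside the positive class.

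## Limitation

The lower bounds do not cover general signed weights, content-dependent softmax or layer normalization. They concern exact computation for constructed grammars, so they do not restrict approximations of the English PCFG. Their constants are too large to give numerical conclusions at $L\approx25$. For depths between polylogarithmic and $L^{1/3}$, the bounds on work in Section 4 do not match.

# Appendix

## A Missing Proofs in Section 3

### A.1 From models to circuits

A *positive circuit of degree $\kappa$* is an acyclic network in which each gate applies a polynomial of degree at most $\kappa$, with nonnegative coefficients, to variables and earlier gates. Its depth is the largest number of gates on a path.

**Lemma A.1.** Suppose a $\kappa$-positive model of depth $D$ and width $d$ computes a nonconstant homogeneous polynomial $F$. Then so does a positive circuit of degree $\kappa$, depth at most $D$, and at most $DLd$ gates.

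*Proof.* Condition 2 of Definition 2.1 describes such a circuit in the variables $y=x-x^\circ$. Its output agrees with $F(x^\circ+y)-F(x^\circ)$ on an open set, hence as a polynomial. The top-degree homogeneous part of this polynomial is $F(y)$.

In each gate, keep only the terms whose degree in $y$ is largest. Nothing cancels, so by induction each gate now computes the top-degree part of its former value. ∎

### A.2 The grammar

Let $N=2^r$. The pre-terminals are:

- five *neutral* symbols, namely $0$, $1$, $[$, $]$ and $\circ$;
- three *separators*, namely $\#$, $@$ and $\star$;
- one *label* $\underline a$ for each $a\in\mathbb F_2^r$.

We first allow general context-free rules over these symbols. Let $I$ derive all neutral strings, including the empty one. For a non-terminal $Y$, define $K(Y)$ by

$$K(Y)\to [\;K_0(Y)\;],\qquad K_p(Y)\to b\,K_{p+bb'}(Y)\,b',\qquad K_0(Y)\to\; ]\;Y\;[\,,$$

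for $p,b,b'\in\mathbb F_2$. Thus $K(Y)$ derives exactly the forms $[e]\,Y\,[\bar f]$, where $e,f$ are orthogonal binary vectors of equal length and $\bar f$ is $f$ reversed.

The remaining rules, for all $a$ and all $a'$ with $\langle a,a'\rangle=0$, are

$$
\begin{aligned}
\mathrm{Root}&\to I\,A_a\,I\star Z, & A_a&\to \underline a\;K(B_a)\;\underline{a'},\\
B_a&\to K(J)\,A_{a'}\,K(J)\ \mid\ I\,@\,Z\,I, & J&\to I\,\#\,I,\\
Z&\to\varepsilon\ \mid\ I\,\underline a\,I\,\#\,Z.
\end{aligned}
$$

To binarize, add helpers for $\underline a\,K(B_a)$ and $A_a\,K(J)$ for each $a$, and $O(N)$ helpers for the other long rules. Eliminating empty and unit rules adds no non-terminal and preserves the derived strings of length at least two. Remove useless symbols and give every rule a positive probability. The result is $\mathcal G_N$.

### A.3 Ladders inside the sentence

Put $\tau=\lceil3\log m\rceil$ and $\delta=16\tau/m$. We take $m_0$ large enough that $64\delta\le m^{-1/2}$ and the next lemma holds for all $m\ge m_0$.

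**Lemma A.2.** There are vectors $e_\xi,f_\xi\in\mathbb F_2^{\tau^2}$, for $\xi\in[m]$, such that the relation $R(\xi,\eta)\Leftrightarrow\langle e_\xi,f_\eta\rangle=0$ has two properties.

1. It contains no product of two sets of size $\tau$.
2. Any at most three conditions on $\xi$, each of the form $R(\xi,\eta)$ or $R(\eta,\xi)$ for a fixed $\eta$, have at least $m/16$ common solutions.

*Proof.* Choose all vectors uniformly and independently. With probability at least $1-m^\tau2^{-\tau^2}$, every $\tau$ of the $e_\xi$ are linearly independent. Given such $e_\xi$, a fixed $\tau\times\tau$ product lies in $R$ with probability $2^{-\tau^2}$. There are at most $m^{2\tau}\le2^{2\tau^2/3}$ products, so property 1 fails with probability $o(1)$.

For property 2, fix the conditions and the vectors indexed by their $\eta$'s. Each of the at least $m-3$ other indices $\xi$ must satisfy at most three homogeneous linear equations in $(e_\xi,f_\xi)$. These events are independent and have probability at least $1/8$. A Chernoff bound and a union bound over $O(m^3)$ choices finish the proof. ∎

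**The ladders.** Let $T\ge2$ satisfy

$$34\,T m\tau^2\le L. \tag{2}$$

Take *left vertices* $u_1,\dots,u_T$ and *right vertices* $v_1,\dots,v_{2T}$. For an *offset* $\sigma\in\{0,\dots,T-1\}$, the ladder $\Gamma_\sigma$ consists of:

- the left rail, which is the path $u_1\dots u_T$;
- the right rail, which is the path $v_{\sigma+1}\dots v_{\sigma+T}$;
- the rungs $u_tv_{\sigma+t}$, for $t\in[T]$.

Its four *corners* are the ends of the rails.

An assignment $\phi$ gives each of the $3T$ vertices a label in $\mathbb F_2^r$ and a slot in $[m]$. Order the vertices as $u_1,\dots,u_T,v_{2T},\dots,v_1$. Let $\Omega_\sigma$ be the set of assignments such that:

- on every edge of $\Gamma_\sigma$, the two slots satisfy $R$, with the earlier vertex as first argument;
- on every left-rail edge and every rung, the two labels are orthogonal.

We call the edges of the second condition *label edges*. Choosing values greedily shows that $\Omega_\sigma$ is nonempty.

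Every vertex has degree at most three. Hence, for uniform $\phi\in\Omega_\sigma$ and conditionally on all other labels and slots,

$$\Pr[\text{a given label equals }a]\le 8/N,\qquad \Pr[\text{a given slot equals }\xi]\le16/m. \tag{3}$$

**Lemma A.3.** Substituting zeros, ones and new variables for $x$ turns both $F_L$ and $\beta(\circ,1,1)$ into

$$\Lambda=\sum_\sigma\sum_{\phi\in\Omega_\sigma}c_{\sigma,\phi}\;z_\sigma\prod_v y_{v,\phi(v)},\qquad\text{with all }c_{\sigma,\phi}>0.$$

*Proof.* Write slot $\xi$ of a left vertex as $[\bar f_\xi]\circ[e_\xi][e_\xi]$, and slot $\xi$ of a right vertex as $[\bar f_\xi][\bar f_\xi]\circ[e_\xi]$. The block $\mathsf B(v)$ lists the $m$ slots of $v$. Form the template

$$\circ\cdots\circ\;\mathsf B(u_1)\,\#\cdots\#\,\mathsf B(u_T)\;@\;\mathsf B(v_{2T})\,\#\cdots\#\,\mathsf B(v_1)\,\#.$$

Blocks and separators occupy at most $33Tm\tau^2$ positions. By (2), nonempty initial padding brings the length to $L$. Substitute as follows.

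- At each position $i$, set $x_{i,A}=1$ for the template symbol $A$.
- At the $\circ$ of slot $\xi$ of $v$, also set $x_{i,\underline a}=y_{v,(a,\xi)}$ for each $a$.
- At the separator after $\mathsf B(v_{\sigma+1})$, also set $x_{i,\star}=z_\sigma$.
- Set all other variables to zero.

In a derivable string, labels and separators alternate, starting with a label and ending with a separator, and $\star$ occurs once. A surviving string therefore selects one offset $\sigma$, and one label and slot in every block. The position of $@$ forces exactly $T$ nested occurrences of the non-terminals $A_a$. The $t$-th of them emits the labels of $u_t$ and $v_{\sigma+t}$.

The brackets determine which fields each copy of $K$ reads. The copy $K(B_a)$ reads the middle fields of the two selected slots on a rung. Each $K(J)$ reads the last field of one selected slot and the first field of the selected slot in the next block, which checks a rail edge. The rules for $A_a$ and $B_a$ check the labels on the rungs and on the left rail. So the string is derivable exactly when $\phi\in\Omega_\sigma$.

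Finally, $F_L=\sum_A x_{1,A}\,\beta(A,1,1)$, and the only nonzero variable at position 1 is $x_{1,\circ}=1$. ∎

### A.4 What a gate must remember

Fix a positive circuit of degree $\kappa$ and depth at most $D$ that computes $\Lambda$.

**Traces.** A *trace* is a tree built from the output gate downward. At each gate it chooses one term with positive coefficient and takes the factors of that term, with multiplicity, as children. Its monomial is the product of its variable leaves. Since nothing cancels, the monomials of traces are exactly those of $\Lambda$. So each trace has one leaf for each vertex and one leaf $z_\sigma$.

If a gate $g$ occurs in two traces, replacing its subtree in one by its subtree in the other gives a trace. The two subtrees must therefore cover the same vertices. We call this set of vertices the *support* $S(g)$. A gate with nonempty support occurs at most once in a trace. We ignore gates that occur in no trace.

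**Pins.** Fix $\sigma$. An assignment $\phi\in\Omega_\sigma$ *uses* $g$ if some trace of the monomial of $(\sigma,\phi)$ contains $g$. Let $p_\sigma(g_1,\dots,g_q)$ be the probability that a uniform $\phi\in\Omega_\sigma$ uses each of the listed gates.

A vertex is *pinned* by $g$ if it takes fewer than $\tau$ slots over the assignments that use $g$. Let $X_\sigma(g)$ be the set of pinned vertices. An edge of $\Gamma_\sigma$ *crosses* $g$ if exactly one of its endpoints lies in $S(g)$.

**Lemma A.4.** Every edge crossing $g$ has an endpoint in $X_\sigma(g)$. Moreover, suppose that $g_1,\dots,g_q$ together pin at least $k$ vertices, and that each of $h$ disjoint label edges crosses one of these gates. Then

$$p_\sigma(g_1,\dots,g_q)\le\delta^k(64/N)^h.$$

*Proof.* Suppose $\phi$ and $\phi'$ use $g$. Exchanging subtrees shows that the assignment equal to $\phi$ on $S(g)$ and to $\phi'$ elsewhere lies in $\Omega_\sigma$.

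Now take a crossing edge, and consider the values its endpoints take over the assignments using $g$. Every value at one endpoint is compatible with every value at the other. By Lemma A.2, one of the two slot sets has fewer than $\tau$ elements. On a label edge, the two label sets span orthogonal subspaces of $\mathbb F_2^r$, so the product of their sizes is at most $N$.

Using all the gates thus confines $k$ slots and $2h$ labels to fixed sets. Apply (3) to these coordinates one at a time. Each pinned slot contributes at most $16\tau/m=\delta$, and each label edge at most $(8/N)^2N=64/N$. ∎

**Interior gates.** Put $j=12+2\lambda$. For a gate $g$, let

$$P=\{t:u_t\in S(g)\},\qquad Q=\{t:v_t\in S(g)\},\qquad Q_\sigma=\{t\in[T]:\sigma+t\in Q\}.$$

We call $P$ the *left support* of $g$. The gate is *interior at $\sigma$* if $|P|\ge j$ and $S(g)$ contains no corner of $\Gamma_\sigma$.

**Lemma A.5.** If $T\ge j$, every trace with offset $\sigma$ contains at least $T/(\kappa j)-4D$ interior gates with pairwise different left supports.

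*Proof.* Send each left leaf to its lowest ancestor that covers at least $j$ left vertices. An ancestor receives leaves only through children covering fewer than $j$ left vertices, so it receives fewer than $\kappa j$ leaves. Hence at least $T/(\kappa j)$ nodes receive a leaf.

Their left supports are different. Indeed, if one such node lies above another, the leaves it receives are not below the lower one. If neither lies above the other, their supports are disjoint.

Each corner has at most $D$ ancestors, so all but $4D$ of these nodes are interior. ∎

**Lemma A.6.** If $g$ is interior at $\sigma$, then $|X_\sigma(g)|\ge4$ and $p_\sigma(g)\le\delta^4(64/N)^2$.

*Proof.* The left-rail edges just before $\min P$ and just after $\max P$ are disjoint crossing label edges. If $|Q_\sigma|\ge2$, the right rail supplies two more disjoint crossing edges in the same way. Otherwise, at least $j-3\ge2$ non-extreme elements of $P$ have crossing rungs. In both cases there are four disjoint crossing edges, and Lemma A.4 applies. ∎

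The last lemma shows that a gate cannot be shared among many offsets.

**Lemma A.7.** For each gate $g$, all but at most $4j^3$ of the offsets at which $g$ is interior satisfy $p_\sigma(g)\le\delta^6/(LN^2)$.

*Proof.* A *run* of a set of integers is a maximal interval in it. If $P$ has at least $j$ runs, the edges entering these runs from the left are $j$ disjoint crossing label edges. If $|P\triangle Q_\sigma|\ge j$, the rungs supply $j$ such edges. In either case Lemma A.4 gives

$$p_\sigma(g)\le(64\delta/N)^j\le(Nm)^{-6-\lambda}\le \delta^6/(LN^2),$$

where we used $N^\lambda\ge L$ and $\delta\ge1/m$.

So assume that $P$ has fewer than $j$ runs. Let $\Sigma$ be the set of offsets at which $g$ is interior and $|P\triangle Q_\sigma|<j$. It remains to show $|\Sigma|\le4j^3$.

Changing one element of a set changes its number of runs by at most one. So for $\sigma\in\Sigma$, the set $Q$ has fewer than $2j$ runs in the window $(\sigma,\sigma+T]$. Any two offsets differ by less than $T$, so the windows of $\min\Sigma$ and $\max\Sigma$ cover the windows of all $\sigma\in\Sigma$. Hence fewer than $4j$ runs of $Q$ start in these windows.

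Take $\sigma\in\Sigma$. Since $|P|\ge j$, the set $P\cap Q_\sigma$ is nonempty. Let $t$ be its least element. All smaller elements of $P$ or $Q_\sigma$ lie in $P\triangle Q_\sigma$. It follows that $t$ is among the $j$ smallest elements of $P$, and that the run of $Q_\sigma$ containing $t$ starts at some $t'$ with $0\le t-t'<j$.

Because $1\notin Q_\sigma$, the index $q=\sigma+t'$ starts a run of $Q$. Now $\sigma=q+(t-t')-t$, and the three terms have at most $4j$, $j$ and $j$ possible values. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $T=\lfloor L/(34m\tau^2)\rfloor$. Since $j\le14\lambda$, the hypothesis with a small enough $c$ gives $T\ge8\kappa jD$. By Lemmas A.1 and A.3, $\Lambda$ has a positive circuit of degree $\kappa$, depth at most $D$, and at most $DLd$ gates.

By Lemma A.5, at each offset every assignment uses at least $4D$ interior gates. Sum over the $T\le L$ offsets and apply Lemmas A.6 and A.7:

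$$4DT\le\sum_g\ \sum_{\sigma:\ g\text{ interior at }\sigma}p_\sigma(g)\le DLd\left(4j^3\delta^4\frac{64^2}{N^2}+\frac{\delta^6}{N^2}\right).$$

Hence $d=\Omega\big(TN^2/(Lj^3\delta^4)\big)$. The theorem follows from $T/L=\Omega(1/(m\log^2m))$ and $\delta=O((\log m)/m)$. ∎

*Proof of Corollary 3.2.* Take $m=\max\{m_0,\lceil C\lambda(\log^2L)(d/N^2)^{1/3}\rceil\}$ for a large constant $C$. If $m>L$, the claimed bound is trivial. Otherwise the conclusion of Theorem 3.1 fails, so $D>cL/(\kappa\lambda m\log^2m)$, which is the first claim.

If $N\ge L$ and $d=O(NL)$, then $\lambda=1$ and $d=O(N^2)$. A sufficiently large constant $m$ already makes the conclusion fail, so $D=\Omega(L)$. ∎

### A.6 Proof of Proposition 3.3

Starting from $\ell=1$, divide the span lengths into consecutive batches $(\ell,\ell+w]$ with $w=\min\{\ell,s\}$. There are $O(L/s+\log s)$ batches.

Since $w\le\ell$, a split of a span in a batch has at most one part in that batch. When it has one, the other part is shorter than $w$. The vector of inside probabilities of the batch therefore satisfies

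$$\boldsymbol\alpha=\mathbf c+\mathbf M\boldsymbol\alpha. \tag{4}$$

Here $\mathbf c$ is quadratic in earlier values, and $\mathbf M$ is linear in the values of spans shorter than $w$. All coefficients are nonnegative.

The matrix $\mathbf M$ strictly increases span length, so $\mathbf M^w=0$ and

$$\boldsymbol\alpha=(\mathbf I-\mathbf M)^{-1}\mathbf c=\prod_{0\le i<\lceil\log w\rceil}\big(\mathbf I+\mathbf M^{2^i}\big)\,\mathbf c.$$

Repeated squaring evaluates this in $O(\log L)$ quadratic layers.

Powers of $\mathbf M$ connect only nested spans of the batch. The batch has at most $Ls$ spans, each containing at most $s^2$ spans of the batch, so a power has at most $N^2Ls^3$ nonzero entries. The state holds one power, one vector and the chart. This is $O(NL^2+N^2Ls^3)$ numbers, spread over $L$ positions. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let the circuit have $W$ gates, and hence at most $2W$ wires. We use Appendix A with $N=\kappa=2$, so $j=O(\log L)$. For each $T$ below, take the largest $m$ satisfying (2), so that $m=\tilde\Omega(L/T)$, and apply Lemma A.3.

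We use one observation twice. By Lemma A.4, a set of $k$ pins divides the left rail into at most $2k+1$ *parts*: the pinned left vertices and the stretches that remain. Each part lies wholly inside or wholly outside the support of any gate whose pins are exactly this set.

**The term $L^3$.** Take $T=256$ and $\sigma=0$. In a trace, descend from the root, always entering a child with the most left vertices. Their number at most halves in each step. So the segment of this path on which it lies between 2 and 128 has at least seven different, nested left supports.

A ladder stays connected when one vertex is removed. Each gate on the segment contains at least two ladder vertices and omits at least two, so by Lemma A.4 it has at least two pins.

Suppose no two consecutive gates on the segment had three pins between them. Then all would have the same two pins, and their left supports would be nested nonempty unions of at most five parts. There cannot be seven such sets.

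Thus every assignment uses both ends of some wire whose ends together pin at least three vertices. Lemma A.4 gives $1\le2W\delta^3$, so $W=\tilde\Omega(L^3)$.

For the other two terms we may assume that some $m\ge m_0$ satisfies (2). Otherwise $T=\tilde\Omega(L)$, and the term in question is $\tilde O(L^2)$.

**The term $L^5/D^3$.** Take $T=200jD$, and fix a trace with offset $\sigma$. By Lemma A.5, its interior gates have at least $96D$ different left supports.

These gates form a forest with at most $4D$ roots. Indeed, the parent of a root contains a corner. At most $4D$ gates do so, and each has at most one corner-free child.

Call an edge $gg'$ of this forest *wide* if $|X_\sigma(g)\cup X_\sigma(g')|\ge5$. By Lemma A.6, the ends of any other edge have the same four pins. If there are $w$ wide edges, deleting them leaves at most $4D+w$ components.

In a component with more than one gate, the left supports are nonempty unions of at most nine fixed parts, and any two are nested or disjoint. Such a family has at most 17 members. Hence $96D\le17(4D+w)$, which gives $w\ge D$.

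The wide edges are distinct wires of the circuit. A wire that is wide at $\sigma$ has $p_\sigma(g,g')\le\min\{\delta^5,p_\sigma(g)\}$, with $g$ interior at $\sigma$. Summing over offsets and using Lemma A.7,

$$DT\le2W\,(4j^3\delta^5+\delta^6).$$

Therefore $W=\tilde\Omega(D^2m^5)=\tilde\Omega(L^5/D^3)$.

**The term $L^6/D^{10}$.** Take $T=5jD^2$, and fix a trace with offset $\sigma$. It has at most $4D$ maximal corner-free subtrees. One of them covers at least $(T-2)/(4D)>jD$ left vertices.

Descend in this subtree, always entering a child with the most left vertices. If every discarded child had fewer than $j$ left vertices, the total would be at most $1+(j-1)D\le jD$. So some product gate has two interior children $g_1,g_2$. Their supports are disjoint.

We find six disjoint edges, each crossing $g_1$ or $g_2$. Consider a rail on which both supports have at least three vertices, and let $p<p'$ be the extreme indices of their union. The edges just before $p$ and just after $p'$ are crossing. Both supports have a vertex strictly between $p$ and $p'$, so a third crossing edge lies strictly between them.

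This gives three disjoint edges on the left rail. It gives three more on the right rail, unless one support has at most two vertices there. In that case at least $j-2\ge12$ rungs cross the corresponding gate, and at most six of them meet the chosen left-rail edges. We take three of the others.

By Lemma A.4, $p_\sigma(g_1,g_2)\le\delta^6$. Summing over offsets and applying Lemma A.7 to $g_1$,

$$T\le W\,(4j^3+1)\,\delta^6.$$

Therefore $W=\tilde\Omega\big(D^2(L/D^2)^6\big)=\tilde\Omega(L^6/D^{10})$. ∎

### B.2 Proof of Proposition 4.2

Use the batches of Appendix A.6 with $s=\lceil L/D\rceil$. Divide each batch into at most $D$ sub-batches of at most $h=\lceil s/D\rceil$ lengths. All long sums are evaluated by balanced trees.

We compute $(\mathbf I-\mathbf M)^{-1}$ for a batch in two steps. The gate counts below are totals over all batches.

1. Compute the diagonal blocks, one per sub-batch, by repeated squaring. There are $O(L^2h^4)$ triples of nested spans lying in a common sub-batch. This step takes $\tilde O(L^2h^4)$ gates and polylogarithmic depth.
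2. Compute every column by forward substitution through the sub-batches. A column involves $O(s^2)$ spans. Each receives $O(s)$ terms from earlier sub-batches, and $O(h^2)$ terms when the diagonal block is applied. There are $O(L^2)$ columns, so this step takes $O(L^2s^3+L^2s^2h^2)$ gates and depth $\tilde O(D)$.

Neither step subtracts.

Process the first $O(\log s)$ batches in order, until all spans shorter than $s$ are known. All the remaining matrices $\mathbf M$ are then available, and we compute their matrices $(\mathbf I-\mathbf M)^{-1}$ in parallel. Finally, solve (4) for the remaining $O(D)$ batches in order, each in polylogarithmic depth.

The vectors $\mathbf c$ cost $O(L^3)$ gates, and applying the inverses costs $O(L^2s^2)$. The depth is $\tilde O(D)$, and the number of gates is

$$\tilde O(L^3+L^2s^3+L^2s^2h^2)=\tilde O(L^3+L^5/D^3+L^6/D^6).\qquad∎$$
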